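# Two Rectangles and an Area: The Exact Worst-Case Cost of Two-Sample Testing by Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sample test may process all the data at once, evaluate a frozen label predictor on held-out data, or update a predictor as samples arrive. We determine how much evidence each of these three tiers is guaranteed to collect, to first order as the level tends to zero, when predictors are scored by their likelihood ratio. Suppose that, on an arbitrary class of alternatives, some tests attain level $e^{-K(n)}$ with high power from $n$ randomly labelled i.i.d. samples. Let $g(t)=\max_{n\le t}K(n)/n$, and draw its graph over $[0,N]$. With $N$ samples, batch tests can collect the circumscribed rectangle, sequential predictors the area under the graph, and frozen predictors the largest inscribed rectangle. For balanced labels and every shape of the curve, a single family of alternatives shows that none of the three quantities can be improved. In particular, every level-$\alpha$ test on $n$ samples is matched by a predictor using $(2+\varepsilon)n$ samples, at every alternative, up to a loss of power that vanishes with $\alpha$. The factor 2 is optimal. The conversion uses the given tests as black boxes and is not computationally efficient.

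## 1 Introduction

### 1.1 Background

A two-sample test decides whether two densities $f_X$ and $f_Y$ coincide. Lhéritier and Cazals [7] sort such tests into three tiers. The first computes a statistic of the whole dataset. The second learns a discriminating function on one part of the data and evaluates it on the rest [2, 8]. The third, which they introduce, predicts the population of each new sample before learning from it. They show that every such predictor yields a test valid under optional stopping. This principle is now part of testing by betting [9, 14].

It is natural to ask how much power is lost by testing through prediction. For a fixed pair of distributions and a sample size tending to infinity, nothing is lost at first order: Ramdas [10] attains the optimal growth rate of evidence on every standard Borel space. This limit does not see the cost of learning, which dominates when the alternative is barely detectable. In that regime, classifier-based tests have been analyzed model by model. Kim, Ramdas, Singh and Wasserman [4] treat high-dimensional mean shifts. Gerber, Han and Polyanskiy [3] prove optimality up to constant or logarithmic factors for discrete, smooth and Gaussian sequence models.

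General conversions of tests are also known. Koning and van Meer [5] make a test sequential by tracking its conditional probability of rejection under the null. In the two-sample problem, this probability depends on the unknown common density. Yao's hybrid argument [18] turns distinguishers into predictors, and underlies the links between refutation and learning [6, 15]. Vadhan and Zheng [16] relate indistinguishability to logarithmic loss. These reductions allow polynomial losses in resources, so they do not give relative efficiencies.

### 1.2 Contributions

We compare the three tiers without any assumption on the class of alternatives.

First, we prove a converse to the construction of [7]. Any p-value valid under optional stopping can be converted into a single predictor, independent of the level and of the horizon. Up to explicit error terms, this predictor keeps collecting evidence at the best average rate the p-value has shown so far (Theorem 1).

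Second, for balanced labels and any prescribed curve of rates, we build one family of alternatives that limits all three tiers (Theorem 2). The two results give the exact first-order law stated in the abstract (Theorem 3).

Third, we deduce that, as the level vanishes, the worst-case price of sequential prediction is a factor 2 in sample size (Corollary 1). The lower bound applies to every test that stays valid when the common density drifts over time. It already holds for Gaussian populations with a common unknown covariance (Proposition 1).

Three ingredients come from other work. Our leave-one-out bet rests on the telescoping identity behind the Shapley value [13]. We pass from leave-one-out bounds to high-probability bounds through a reverse and a forward martingale, following Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. Here this is done for logarithmic gains, with a leading constant arbitrarily close to one. The hard family adapts Shamir's secret sharing [12].

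## 2 Three Tiers of Two-Sample Tests

### 2.1 Random labels

We use the sampling scheme of [7]. The samples $D_t=(Z_t,L_t)$ are i.i.d. The label $L_t\in\{0,1\}$ has a known law $P_{\theta_0}$, with $P_{\theta_0}(0)=\theta_0\in(0,1)$. The position $Z_t\in\mathbb R^d$ has density $f_X$ if $L_t=0$, and $f_Y$ otherwise. The null hypothesis $H_0$ is $f_X=f_Y$.

Logarithms are natural, and $\kappa=-\log\min(\theta_0,1-\theta_0)$. Randomized procedures are covered by appending an independent seed to each position.

A *robust p-value* is a sequence $p_n(D_1,\dots,D_n)\in(0,1]$ such that $\mathbb P(\exists n:p_n\le\alpha)\le\alpha$ under $H_0$, for all $\alpha$. Its *evidence* is $K_n=-\log p_n$. A level-$\alpha$ test that rejects at time $\tau$ gives an example: take $p_n=\alpha$ for $n\ge\tau$ and $p_n=1$ before. Any countable collection of ordinary p-values gives another, after a Bonferroni correction.

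### 2.2 Bets and tiers

A *bet* is a function $b(z,l)\ge0$ with $\sum_lP_{\theta_0}(l)b(z,l)=1$ for all $z$. It is the ratio of a predicted label probability to $P_{\theta_0}(l)$, so $b\le e^\kappa$. A *predictor* chooses a bet $b_t$ from $D_1,\dots,D_{t-1}$. In particular, it does not see future positions. Its likelihood ratio is
$$W_N=\prod_{t\le N}b_t(D_t).$$

**Definition 1.** Consider tests of level $\alpha$ on $N$ samples.

- A *tier 1* test is any test whose rejection probability under $H_0$ is at most $\alpha$.
- A *tier 3* test runs a predictor and rejects if $W_t\ge1/\alpha$ for some $t\le N$.
- A *tier 2* test is a tier 3 test whose predictor bets $1$ up to a stopping time $\sigma$, and then repeats one bet chosen at time $\sigma$.

Thus tier 2 scores the held-out samples one by one. A procedure that runs an arbitrary test on its held-out part is counted in tier 1.

We will often use Ville's inequality [17]: a nonnegative supermartingale started at $1$ reaches $1/\alpha$ with probability at most $\alpha$. It shows that tiers 2 and 3 have level $\alpha$. They keep this level under *drift*, that is, under any law for which $L_t\sim P_{\theta_0}$ is independent of $(D_1,\dots,D_{t-1},Z_t)$. Under drift, the common density may depend arbitrarily on the past.

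### 2.3 Problem statement and notations

**Problem 1.** Knowing only how the evidence of some tests grows with the sample size, determine how much evidence each tier can collect.

The answer involves three functionals of a nondecreasing function $g\ge0$:
$$R_1(g;T)=T\,g(T),\qquad R_2(g;T)=\sup_{0\le t\le T}(T-t)\,g(t),\qquad R_3(g;T)=\int_0^Tg(t)\,dt .$$
They are the circumscribed rectangle, the largest inscribed rectangle and the area, so $R_2\le R_3\le R_1$. Each is nondecreasing in $g$ and in $T$, and homogeneous in $g$. For $c>0$,
$$R_i\big(c\,g(c\,\cdot);T\big)=R_i(g;cT).\tag{1}$$

## 3 Predictors from Tests via Leave-One-Out Bets

In this section $\eta\in(0,1/6]$ is a parameter and $s=\eta/(2+\kappa)$.

### 3.1 Sharing evidence among the samples

Let $U$ be a positive symmetric function of $t$ samples $\mathbf d=(d_1,\dots,d_t)$. For $S\subseteq\{1,\dots,t\}$, let $V(S)$ be the expectation of $U$ when the labels outside $S$ are redrawn independently from $P_{\theta_0}$, all positions being kept. Write $\bar U=V(\emptyset)$, which depends on the positions only.

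**Lemma 1.** There is a positive bet $b(\cdot\mid d_1,\dots,d_{t-1})$, symmetric in its $t-1$ training samples, such that for every $\mathbf d$,
$$\sum_{j=1}^t\log b(d_j\mid \mathbf d_{-j})\ \ge\ \log\frac{U(\mathbf d)}{\bar U(\mathbf d)} .$$

*Proof.* Order the indices uniformly at random, and let $S_j$ be the set of predecessors of $j$. Put
$$b(d_j\mid\mathbf d_{-j})=\mathbb E\,\frac{V(S_j\cup\{j\})}{V(S_j)} .$$
Since $U$ is symmetric, this is the same function for every $j$, and it is symmetric in $\mathbf d_{-j}$. The denominator is the $P_{\theta_0}$-average of the numerator over the label of $d_j$, so $b$ is a bet. For each order, the product of the $t$ ratios telescopes to $U/\bar U$. Jensen's inequality gives the claim. ∎

### 3.2 Smoothing and concentration

As in [7], we smooth predictions, here toward $P_{\theta_0}$. For $\mu\in(0,1]$ and $b\in(0,e^\kappa]$, define
$$\ell_\mu(b)=\mu^{-1}\log(1-\mu+\mu b).$$
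The next lemma shows that slightly more smoothing pays for all random fluctuations, however many samples are used.

**Lemma 2.** Let $\eta<\mu\le1$ and $u>0$. Let $B_t\in(0,e^\kappa]$ be adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[\ell_\mu(B_t)\mid\mathcal F_{t-1}]$ finite. Each of the following holds for all $N$ simultaneously, with probability at least $1-e^{-u}$:
$$\sum_{t\le N}\ell_{\mu-\eta}(B_t)\ \ge\ \sum_{t\le N}\mathbb E[\ell_\mu(B_t)\mid\mathcal F_{t-1}]-u/s,\tag{2}$$
$$\sum_{t\le N}\mathbb E[\ell_{\mu-\eta}(B_t)\mid\mathcal F_{t-1}]\ \ge\ \sum_{t\le N}\ell_\mu(B_t)-u/s.\tag{3}$$

*Proof.* Fix $b\ne1$ and let $y=\log(1-\mu+\mu b)\le\kappa$. Differentiating gives
$$\partial_\mu\ell_\mu=-(y-1+e^{-y})/\mu^2 .$$
We have $y-1+e^{-y}\ge y^2/(2+\kappa)$. For $y\le0$ this follows from $e^{-y}\ge1-y+y^2/2$, and for $y\ge0$ from $e^{-y}\ge(2-y)/(2+y)$.

Hence $\partial_\mu(1/\ell_\mu)\ge1/(2+\kappa)$, so $1/\ell_\mu-1/\ell_{\mu-\eta}\ge s$. Since $\ell_\mu$ and $\ell_{\mu-\eta}$ have the same sign, this is equivalent to
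$$(1+s\ell_{\mu-\eta})(1-s\ell_\mu)\ge1 ,$$
which also holds for $b=1$. At least one factor is positive, hence both are. Using $e^x\ge1+x$, we obtain
$$e^{-s\ell_{\mu-\eta}}\le1-s\ell_\mu,\qquad e^{s\ell_\mu}\le1+s\ell_{\mu-\eta}.$$

Take conditional expectations and use $1+x\le e^x$ again. It follows that both
$$\exp\Big(s\sum_{t\le N}\big(\mathbb E[\ell_\mu(B_t)\mid\mathcal F_{t-1}]-\ell_{\mu-\eta}(B_t)\big)\Big)
\quad\text{and}\quad
\exp\Big(s\sum_{t\le N}\big(\ell_\mu(B_t)-\mathbb E[\ell_{\mu-\eta}(B_t)\mid\mathcal F_{t-1}]\big)\Big)$$
are supermartingales. Ville's inequality concludes. ∎

### 3.3 A small p-value certifies a good bet

The *gain* of a positive bet $b$ is $\Gamma(b)=\mathbb E\,\ell_{1-2\eta}(b(D))$, where the expectation is over a fresh sample $D$. It is concave in $b$.

Let $p\in(0,1]$ be a valid p-value computed from $n$ samples. We use the standard calibration $G=\eta p^{\eta-1}$ (see [11]), whose null mean is at most $\int_0^1\eta x^{\eta-1}dx=1$. For $u\ge1$, define
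$$c=\frac1n\Big((1-2\eta)\log\frac1p-\frac{4u}{s\eta}\Big).\tag{4}$$
Since $\log(1/\eta)\le u/(s\eta)$,
$$nc\le(1-\eta)\log G-\frac{3u}{s\eta}.\tag{5}$$

**Lemma 3.** Let $m=\lceil\eta n\rceil$ and $\sigma=n+m-1$. One can compute from $D_1,\dots,D_\sigma$ a positive bet $\bar b$ with the following property. For every pair of densities, with probability at least $1-4e^{-u}$, either $c\le0$ or $\Gamma(\bar b)\ge c$.

*Proof.* All sums are over $n\le t\le\sigma$. Let $\mathcal G_t$ be the $\sigma$-field of events invariant under permutations of the first $t$ samples. Conditioning on $\mathcal G_t$ averages over these permutations. Thus $U_t=\mathbb E[G\mid\mathcal G_t]$ is a positive symmetric function of $D_1,\dots,D_t$ that does not depend on the densities.

Apply Lemma 1 to $U_t$, and let $b_t$ be the resulting bet trained on $D_1,\dots,D_{t-1}$. Put
$$B_t=b_t(D_t),\qquad \bar b=\frac1m\sum b_t .$$

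*Symmetrization.* We have $\mathbb E[G/U_t]=1$. Redrawing all labels produces null samples, with common density $\theta_0f_X+(1-\theta_0)f_Y$. Therefore $\mathbb E\,\bar U_t\le1$.

Let $H=\sum1/t$ and $w_t=1/(tH)$. By Markov's inequality, both $\sum w_tG/U_t$ and $\sum w_t\bar U_t$ are at most $e^u$, except with probability $2e^{-u}$. Concavity of the logarithm then gives
$$\sum\frac1t\log\frac{U_t}{\bar U_t}\ \ge\ H(\log G-2u).\tag{6}$$

*Reverse martingale.* We have $\mathcal G_\sigma\subseteq\dots\subseteq\mathcal G_{n-1}$, and $B_t$ is $\mathcal G_{t-1}$-measurable. Lemma 1 gives
$$\mathbb E[\log B_t\mid\mathcal G_t]\ge \frac1t\log\frac{U_t}{\bar U_t}.$$
Apply (2) in reverse time with $\mu=1$. Except with probability $e^{-u}$,
$$\sum\ell_{1-\eta}(B_t)\ \ge\ \sum\frac1t\log\frac{U_t}{\bar U_t}-\frac us.\tag{7}$$

*Forward martingale.* Apply (3) in forward time with $\mu=1-\eta$. Except with probability $e^{-u}$,
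$$m\,\Gamma(\bar b)\ \ge\ \sum\Gamma(b_t)\ \ge\ \sum\ell_{1-\eta}(B_t)-\frac us.\tag{8}$$

Suppose that (6)–(8) hold and $c>0$. By (5), $\log G>2u$. Since $\sigma\le(1+\eta)n$, we have $H\ge(1-\eta)m/n$. Using also $m\ge\eta n$ and $1/(s\eta)\ge2$,
$$n\,\Gamma(\bar b)\ge(1-\eta)(\log G-2u)-\frac{2u}{s\eta}\ge(1-\eta)\log G-\frac{3u}{s\eta}\ge nc .\qquad∎$$

### 3.4 The conversion

**Theorem 1.** Let $(p_n)$ be a robust p-value with $p_n=1$ for $n<n_0$, where $n_0\ge1$. Let $\varepsilon,\delta\in(0,1/2]$, $\lambda=1-\varepsilon$ and $C=432(2+\kappa)$. Define
$$r_n=\frac{C}{\varepsilon^2}\log\frac{\log(en/n_0)}{\varepsilon\delta},\qquad \rho(t)=\max_{n_0\le n\le t}\frac{(K_n-r_n)_+}{n},$$
with $\rho(t)=0$ for $t<n_0$. There exist one predictor and, for each $\alpha$ and $N\ge n_0$, level-$\alpha$ tests of tiers 1 and 2 on $N$ samples, with the following property. For every pair of densities, with probability at least $1-\delta$:

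(a) the predictor satisfies $\log W_N\ge\lambda R_3(\rho;\lambda N)-r_N$ for all $N\ge n_0$;

(b) for $i=1,2$, the tier $i$ test rejects whenever $\lambda R_i(\rho;\lambda N)-r_N\ge\log(1/\alpha)$.

*Proof.* Passing to running minima preserves robustness and can only increase $\rho$, so assume that $K_n$ is nondecreasing. Take $\eta=\varepsilon/3$, so that $\lambda=1-3\eta$. For $k\ge0$, set
$$n_{k+1}=n_k+\lceil\eta n_k\rceil,\qquad\sigma_k=n_{k+1}-1,\qquad u_k=\log\frac{6(k+1)(k+2)}\delta .$$
Applying Section 3.3 to $p_{n_k}$ and $u_k$ gives $G_k$, $c_k$ and $\bar b_k$, all known at time $\sigma_k$. Let $\hat c(t)$ be the maximum of $0$ and of the $c_k$ with $\sigma_k\le t$.

*Comparing $\hat c$ with $\rho$.* Given $n\ge n_0$, let $k$ be the least index with $n_k\ge n$. Then
$$n_k\le(1+\eta)n,\qquad\sigma_k\le(1+\eta)^2n\le n/\lambda,\qquad k+2\le(3/\eta)\log(en/n_0).$$
The last bound gives $u_k\le6\log\big(\log(en/n_0)/(\varepsilon\delta)\big)$, that is,
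$$8u_k/(s\eta)\le r_n.\tag{9}$$
If $K_n>r_n$, then (4) and (9) give
$$c_k\ge(1-2\eta)(K_n-r_n)/n_k\ge\lambda(K_n-r_n)/n.$$
Hence $\hat c(t)\ge\lambda\rho(\lambda t)$ for all $t$. By (1),
$$R_i(\hat c;N)\ge R_i(\rho;\lambda N),\qquad i=1,2,3.\tag{10}$$
Applying (9) with $n=n_k$ also shows that $2u_k/s\le r_N$ whenever $n_k\le N$.

*Frozen bets.* For $N\ge\sigma_k$, define
$$W^{(k)}_N=\prod_{\sigma_k<t\le N}\big(1-\lambda+\lambda\bar b_k(D_t)\big).$$
Use Lemma 3, and (2) with $\mu=1-2\eta$. Outside an event of probability $\sum_k5e^{-u_k}=5\delta/6$, every $k$ with $c_k>0$ satisfies
$$\Gamma(\bar b_k)\ge c_k\quad\text{and}\quad\log W_N^{(k)}\ge\lambda(N-\sigma_k)c_k-u_k/s\ \text{ for all }N\ge\sigma_k.\tag{11}$$

*Tier 3.* At time $t$, the predictor bets $1$ if $\hat c(t-1)=0$. Otherwise it bets $1-\lambda+\lambda\bar b_k$, for an index $k$ attaining $\hat c(t-1)$. Apply (2) with $\mu=1-2\eta$ to the bets before smoothing. By (11), outside a further event of probability $e^{-u_0}=\delta/12$,
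$$\log W_N\ge\lambda\sum_{t\le N}\hat c(t-1)-u_0/s=\lambda R_3(\hat c;N)-u_0/s\quad\text{for all }N.$$
With (10), this proves (a).

*Tier 2.* Split at the first $\sigma_k\le N$ such that $\lambda(N-\sigma_k)c_k\ge\log(1/\alpha)+r_N$, and use $W^{(k)}$. If there is no such index, always bet $1$. The split point is a stopping time. Under the condition in (b), such an index exists by (10), and the test rejects by (11).

*Tier 1.* Reject if $E_N\ge1/\alpha$, where
$$E_N=\sum_{k:\sigma_k\le N}\frac{G_kW_N^{(k)}}{(k+1)(k+2)} .$$
Under $H_0$, $W^{(k)}_N$ has mean one given the first $\sigma_k$ samples. Hence $\mathbb E E_N\le1$ and the test has level $\alpha$.

Under the condition in (b), $\hat c(N)>0$. Let $k$ attain it. By (5), $\log G_k\ge n_kc_k\ge\lambda\sigma_kc_k$. Then (11) gives
$$\log E_N\ge\lambda Nc_k-u_k/s-u_k\ge\lambda R_1(\hat c;N)-r_N ,$$
and (10) concludes. ∎

## 4 Lower Bounds via Secret Sharing

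We now show that all three conversions are optimal, whatever the curve. In the family below, every sample carries shares of several secrets. Each secret becomes readable at a prescribed time, and then decodes a prescribed fraction of the labels. A batch test can use a secret on past and future labels, whereas a predictor can use it only on future ones. A frozen predictor also misses the secrets disclosed after its split.

**Theorem 2.** Let $\theta_0=1/2$, $d\ge1$, $\varepsilon,\delta\in(0,1/2]$ and $r=4\varepsilon^{-1}\log(4/\delta)$. Let $0=g_0\le g_1\le\dots\le g_M\le\log2$, and put $g(t)=g_{\lfloor t\rfloor}$. There is a finite family of pairs of densities on $\mathbb R^d$ such that the following holds for all $\alpha$ and all $N\le M$.

(a) If $\log(1/\alpha)\le(1-\varepsilon)R_1(g;N)-r$, some tier 1 test of level $\alpha$ on $N$ samples has power at least $1-\delta$ at every pair.

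(b) If $\log(1/\alpha)\ge(1+\varepsilon)R_i(g;N)+r$, every tier $i$ test of level $\alpha$ on $N$ samples has power at most $\delta$ at some pair. For $i=3$, this holds for every test that has level $\alpha$ under drift.

*Proof.* Let $q$ be a prime, large in terms of $M$ and $\delta$. For $1\le a\le M$, let $\mathcal P_a$ be the span of $x,\dots,x^{a-1}$ over $\mathbb F_q$. The values of a uniform element of $\mathcal P_a$ at up to $a-1$ distinct nonzero points are independent and uniform.

*The family.* The pairs are indexed by $h=(h_1,\dots,h_M)\in\prod_a\mathcal P_a$. To generate a sample, draw independently:

- a fair label $L$;
- a uniform $x\in\mathbb F_q\setminus\{0\}$;
- a *type* $a\in\{0,\dots,M\}$, where $a\ge1$ has probability $(g_a-g_{a-1})/\log2$ and $a=0$ has the remaining mass.

The position is
$$Z=\big(x,\ a,\ h(x)+Le_a\big),$$
where $e_1,\dots,e_M$ is the standard basis of $\mathbb F_q^M$ and $e_0=0$. To obtain densities, represent the finitely many positions by disjoint unit cubes of $\mathbb R^d$, and draw a uniform point in the cube. This only adds independent randomness.

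Put $u=\log(4/\delta)$. If $J$ is a sum of independent Bernoulli variables, the Chernoff bound with parameter $\varepsilon/2$ shows that each of the inequalities
$$(1-\varepsilon)\mathbb EJ-2u/\varepsilon\ \le\ J\ \le\ (1+\varepsilon)\mathbb EJ+2u/\varepsilon\tag{12}$$
fails with probability at most $\delta/4$.

*Proof of (a).* Call a labelling of the $N$ positions admissible if it is consistent with some $h$. If the observed labelling is admissible, let $p$ be the fraction of labellings that are admissible. Otherwise let $p=1$. Under $H_0$ the labels are uniform given the positions, so $p$ is a valid p-value.

A nonzero element of $\mathcal P_a$ takes each value at most $a-1$ times. Consider the event that, for some $a\le M$, such an element maps all of $x_1,\dots,x_a$ into $\{-1,0,1\}$. Its probability is at most
$$\sum_{a\le M}q^{a-1}\Big(\frac{3a}{q-1}\Big)^a,$$
which is at most $\delta/4$ for large $q$.

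Outside this event, the positions determine $h_1,\dots,h_N$, since the difference of two candidates for $h_a$ takes values in $\{-1,0,1\}$ at every $x_t$. They therefore determine the labels of the
$$J_1=\#\{t\le N:1\le a_t\le N\}$$
samples of these types, and $p\le2^{-J_1}$. Since $\mathbb EJ_1\log2=R_1(g;N)$, (12) proves (a).

*Setting for (b).* Let $\bar{\mathbb P}$ be the law of the data when $h$ is uniform. We bound the rejection probability under $\bar{\mathbb P}$. Put
$$\Lambda=(1+\varepsilon)\big(R_i(g;N)+2\log2\big)+2u/\varepsilon .$$
The assumption of (b) gives $\Lambda+1+u<\log(1/\alpha)$. Let $\Omega$ be the event that $x_1,\dots,x_N$ are distinct. For large $q$, its probability is at least $1-\delta/4$.

*Tier 1.* Obtain $\mathbb P_0$ from $\bar{\mathbb P}$ by redrawing all labels. It is a mixture of null laws, so the test rejects with $\mathbb P_0$-probability at most $\alpha$.

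Condition on $(x_t,a_t)_{t\le N}$ within $\Omega$. For $a>N$, the values $h_a(x_t)$ are independent and uniform. Thus the law of the positions depends on the labels only through the $J_1$ labels of types $1,\dots,N$. Redrawing leaves these unchanged with probability $2^{-J_1}$, so $d\bar{\mathbb P}/d\mathbb P_0\le2^{J_1}$ on $\Omega$. Using (12),
$$\bar{\mathbb P}(\text{reject})\le\bar{\mathbb P}(\Omega^c)+\bar{\mathbb P}(J_1\log2>\Lambda)+\alpha e^\Lambda\le3\delta/4.\tag{13}$$

*Tier 3.* Now let $\mathbb P_0$ draw $Z_t$ from its $\bar{\mathbb P}$-law given the past, and draw $L_t$ as a fair coin. After an impossible past, it uses any fixed density. This is a drift law, and
$$\frac{d\bar{\mathbb P}}{d\mathbb P_0}=\prod_{t\le N}2\,\bar{\mathbb P}(L_t\mid D_1,\dots,D_{t-1},Z_t).\tag{14}$$

Every factor is at most $2$. A factor equals $1$ if $a_t=0$. On $\Omega$ it also equals $1$ if $a_t>t$, because $h_{a_t}(x_t)$ is then uniform given the past and the other coordinates of $h(x_t)$. So on $\Omega$ the ratio is at most $2^{J_3}$, where
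$$J_3=\#\{t\le N:1\le a_t\le t\}.$$
Since $\mathbb EJ_3\log2=\sum_{t\le N}g_t\le R_3(g;N)+\log2$, the bound (13) holds with $J_3$ in place of $J_1$.

*Tier 2.* For $0\le t\le N$, let $b_t$ be the frozen bet if $\sigma=t$, and $1$ otherwise. Call a type *hidden at $t$* if it is $0$ or at least $t+3$. For a fresh sample $D$, define
$$\Delta_t=\mathbb E\big[(b_t(D)-1)\,\mathbf 1\{\text{the type of }D\text{ is hidden at }t\}\ \big|\ h,D_1,\dots,D_t\big].$$
Type $0$ contributes nothing, since its label is independent of its position.

For a type $a\ge t+3$, let $\xi(x)\in[-1,1]$ be the conditional mean of $b_t(D)-1$ given also that $D$ has type $a$ and abscissa $x$. This is a function of the past and of $h(x)$. Condition on the past and on all polynomials other than $h_a$. The values $h_a(x)$ for $x\notin\{x_1,\dots,x_t\}$ are then uniform and pairwise independent, because $a-1\ge t+2$. The corresponding $\xi(x)$ are therefore pairwise independent. They are centered, since a uniform $h_a(x)$ makes the position independent of the label.

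Averaging over $x$ and over the types gives
$$\|\Delta_t\|_{L^2}\le\frac{t+\sqrt q}{q-1}.$$
For large $q$, not depending on the test, all $|\Delta_t|$ are thus at most $1/M$, except with probability $\delta/4$.

If $\sigma\ge N$, the test does not reject. Otherwise, condition on $h$ and on the first $\sigma$ samples, with $|\Delta_\sigma|\le1/M$. The remaining samples are i.i.d. The product of the bets on those with hidden types grows in mean by a factor at most $1+1/M$ per step. By Ville's inequality, it stays below $e^{1+u}$ up to time $N$, except with probability $\delta/4$.

The other bets contribute at most $2^{J_2}$, where $J_2$ is binomial and
$$\mathbb EJ_2\log2=(N-\sigma)\,g_{\min(\sigma+2,M)}\le R_2(g;N)+2\log2 .$$
By (12), $2^{J_2}\le e^\Lambda$ except with probability $\delta/4$. Outside these three events, the likelihood ratio stays below $e^{\Lambda+1+u}<1/\alpha$. ∎

## 5 The Exact Law and the Price of Prediction

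### 5.1 The law

Fix evidence scales $A_j\to\infty$ and integer time scales $n_j$ with $n_j/A_j\to\infty$. Let $\mathcal C_j$ be arbitrary classes of pairs of densities, whose dimension may vary with $j$.

**Definition 2.** Tier $i$ *reaches $v$ at time $y$* if, for every $v'\in(0,v)$, there are tier $i$ tests of level $e^{-v'A_j}$ on $\lceil yn_j\rceil$ samples whose power tends to one uniformly over $\mathcal C_j$. The classes *have profile* $\psi$ if tier 1 reaches $\psi(x)$ at time $x$, for every $x>0$.

**Theorem 3.** Let $\psi\ge0$ be such that $\gamma(y)=\sup_{0<x\le y}\psi(x)/x$ is finite for all $y>0$, and set $\gamma(0)=0$.

(a) For all classes with profile $\psi$, tier $i$ reaches $R_i(\gamma;y)$ at every continuity point $y>0$ of $\gamma$, for $i=1,2,3$.

(b) If $\theta_0=1/2$, there are classes with profile $\psi$ on which no tier $i$ reaches more than $R_i(\gamma;y)$ at any such $y$. At level $e^{-vA_j}$ with $v>R_i(\gamma;y)$, the worst-case power tends to zero.

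*Proof.* We drop the index $j$ and write $N=\lceil yn\rceil$.

(a) Fix $0<v'<R_i(\gamma;y)$. Approximate $\gamma$ from below by a step function
$$\tilde\gamma(x)=\max\big(\{0\}\cup\{v_k/x_k:x_k\le x\}\big),$$
with finitely many points $x_1<\dots<x_m<y$ and values $0<v_k<\psi(x_k)$. Since $\gamma$ is monotone and continuous at $y$, these and $\lambda=1-\varepsilon$ can be chosen so that $\lambda R_i(\tilde\gamma;\lambda^2y)>v'$.

The profile provides tests of level $e^{-v_kA}$ on $\lceil x_kn\rceil$ samples. Let $p_t$ be the minimum of $1$ and of $me^{-v_kA}$ over those tests that have rejected by time $t$. By the union bound, this is a robust p-value.

Apply Theorem 1 with $n_0=\lceil x_1n\rceil$ and $\delta=1/A$, so that $r_N=o(A)$. With probability tending to one uniformly over the class, all $m$ tests reject. In that case, for large $j$,
$$\rho(t)\ge A\,\frac\lambda n\,\tilde\gamma\Big(\frac{\lambda t}n\Big)\quad\text{for all }t.$$
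By (1), $\lambda R_i(\rho;\lambda N)-r_N\ge\lambda AR_i(\tilde\gamma;\lambda^2y)-o(A)$, which exceeds $v'A$ for large $j$.

(b) For large $j$, use the family of Theorem 2 with
$$M=n^2,\qquad g_t=\min\{\log2,\ (A/n)\gamma(t/n)\},\qquad\varepsilon=A^{-1/2},\qquad\delta=1/A .$$
Then $r=o(A)$. For fixed $x$ and large $j$, we have $R_1(g;\lceil xn\rceil)\ge Ax\gamma(x)\ge A\psi(x)$. So the classes have profile $\psi$, by Theorem 2(a).

By (1) and continuity at $y$,
$$R_i(g;N)\le AR_i(\gamma;N/n)=AR_i(\gamma;y)+o(A).$$
Theorem 2(b) concludes. ∎

The table gives the threshold time at which each tier is guaranteed to reach evidence $1$. Each entry is sharp among classes with that profile, although a particular class may allow better.

| Profile $\psi(x)$ | Tier 1 (batch) | Tier 3 (sequential) | Tier 2 (split) |
|---|---|---|---|
| $x$ | $1$ | $1$ | $1$ |
| $x^2$ | $1$ | $\sqrt2$ | $2$ |
| $x^\beta$, $\beta>1$ | $1$ | $\beta^{1/\beta}$ | $\beta(\beta-1)^{1/\beta-1}$ |
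| $\mathbf 1\{x\ge1\}$ | $1$ | $2$ | $2$ |

### 5.2 The factor two

The next result compares two tests at every alternative, including those where the power is low.

**Corollary 1.** For every $\varepsilon\in(0,1)$ there are $c,\alpha_0>0$, depending only on $\varepsilon$ and $\theta_0$, such that the following holds for $\alpha\le\alpha_0$. Given any level-$\alpha$ sequential test with rejection time $\tau\ge n_0$, there is a predictor whose level-$\alpha$ rejection time $\tau'$ satisfies
$$\mathbb P\Big(\tau\le n_0\exp(\alpha^{-c})\ \text{ and }\ \tau'>\lceil(2+\varepsilon)\tau\rceil\Big)\le\alpha^c$$
for every pair of densities. In particular, any level-$\alpha$ test on $n$ samples is matched by a tier 3 test on $\lceil(2+\varepsilon)n\rceil$ samples, whose power is smaller by at most $\alpha^c$ at every alternative.

Conversely, let $\theta_0=1/2$ and $\delta\in(0,1/2]$. For $\alpha$ small enough in terms of $\varepsilon$ and $\delta$, and every $n\ge3\log(1/\alpha)$, there is a family on which some level-$\alpha$ test on $n$ samples has power at least $1-\delta$. On that family, every test on $\lfloor(2-\varepsilon)n\rfloor$ samples that has level $\alpha$ under drift has worst-case power at most $\delta$.

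*Proof.* Let $A=\log(1/\alpha)$, $\varepsilon'=\varepsilon/10$, $\lambda=1-\varepsilon'$ and $c=\varepsilon'^3/(4C)$. Apply Theorem 1, with parameters $\varepsilon'$ and $\alpha^c$, to the robust p-value associated with $\tau$.

Suppose that $\tau\le n_0\exp(\alpha^{-c})$, and let $N=\lceil(2+\varepsilon)\tau\rceil$. For small $\alpha$,
$$r_N\le C\varepsilon'^{-2}\big(2cA+\log(4/\varepsilon')\big)\le\varepsilon'A .$$
Hence $\rho(t)\ge\lambda A/\tau$ for $t\ge\tau$. On the event of Theorem 1,
$$\log W_N\ge\lambda^2\big(\lambda(2+\varepsilon)-1\big)A-\varepsilon'A\ge\big((1-2\varepsilon')(1+7\varepsilon')-\varepsilon'\big)A\ge A .$$
For a test on $n$ samples, take $n_0=n$ and $\tau\in\{n,\infty\}$.

For the converse, apply Theorem 2 with parameter $\varepsilon'$, $M=2n$ and $g_t=(1+3\varepsilon')(A/n)\mathbf 1\{t\ge n\}$. For large $A$,
$$(1-\varepsilon')(1+3\varepsilon')A-r\ \ge\ A\ \ge\ (1+\varepsilon')(1-\varepsilon)(1+3\varepsilon')A+r .$$
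So part (a) applies at $N=n$, and part (b) with $i=3$ applies at $N=\lfloor(2-\varepsilon)n\rfloor$. ∎

The factor two also occurs in Hotelling's classical problem, at an exponentially small level.

**Proposition 1.** Let $\theta_0=1/2$, $n\ge2$ and $\delta>0$. There is a family of pairs of Gaussian densities on $\mathbb R^n$, with a common covariance within each pair, on which a distribution-free test of level $2^{-n}$ on $n$ samples has power at least $1-\delta$. On that family, every test on $N\ge n$ samples that has level $2^{-n}$ under drift has worst-case power at most $\delta+2^{N-2n+2}$.

*Proof.* For $w\in\mathbb R^{n-1}$, let $Z=(x,y)$, with $x$ standard Gaussian in $\mathbb R^{n-1}$ and
$$y=\langle w,x\rangle+L+\nu\xi .$$
Here $\xi$ is an independent standard Gaussian variable and $\nu>0$ is small.

Choose a unit vector $v$ with $\sum_{t\le n}v_tx_t=0$. Let $\hat l\in\{0,1\}^n$ minimize $|\sum_tv_t(y_t-l_t)|$, and reject if the observed labels equal $\hat l$. Since $\hat l$ depends on the positions only, the level is $2^{-n}$.

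Up to sign, $v$ is uniform on the sphere, so its subset sums are almost surely distinct. Moreover, $\sum_tv_ty_t=\sum_tv_t(L_t+\nu\xi_t)$ does not involve $w$. For small $\nu$, the power is therefore at least $1-\delta$ for all $w$.

For the lower bound, draw $w\sim\mathcal N(0,S^2I)$ and use the drift law of (14). Fix $t\le n-1$, and condition on the past samples, the past noise and $x_t$. Then $\langle w,x_t\rangle$ is Gaussian with variance
$$S^2\operatorname{dist}\big(x_t,\operatorname{span}(x_1,\dots,x_{t-1})\big)^2,$$
which tends to infinity almost surely as $S\to\infty$. The total variation distance between this law and its shift by one tends to zero.

Hence each of the first $n-1$ factors of (14) tends to $1$ in probability. For large $S$, their product is at most $2$ with probability at least $1-\delta$. The remaining factors are at most $2$ each, so the average power is at most $\delta+2^{-n}\cdot2^{N-n+2}$. ∎

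## 6 Conclusion

To first order, a single curve governs the worst-case performance of the three tiers: the best evidence per sample seen so far. A batch test can apply the final rate to all its samples. A sequential predictor applies the current rate to each new sample, and a frozen predictor applies one rate to the samples after its split. As the level vanishes, any fixed-sample test can therefore be made valid under optional stopping and arbitrary drift by doubling its sample size, and no smaller factor suffices in general.

Two questions remain open. The first is computational. Our bets average over exponentially many orders and relabellings, and we do not know whether the same law can be attained in time polynomial in $n$ and $\log(1/\alpha)$. The second concerns moderate levels. The error terms of Theorem 1 are large at $\alpha=0.05$, and we have not determined the exact price of prediction at a fixed level.
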